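# Optimal bounds on the violation of monogamy by Gaussian steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian steerability is not monogamous when several parties steer a common system of $n\ge2$ modes. We determine how large the violation can be. For every state with finite second moments, and for $k$ steering parties of any size, the sum of the individual steerabilities exceeds the collective one by at most $cn$, where $c=0.17550\ldots$ is an explicit constant. Gaussian states with $n$ single-mode steering parties come within $O(1/n)$ of this bound. The sum is also at most $\min\{k,n\}$ times the collective steerability, and this factor is optimal for all $k$ and $n$. Finally, monogamy cannot be restored by summing a different nonincreasing function of the conditional symplectic eigenvalues, if that function vanishes on $[1,\infty)$ and is not identically zero.

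---

Monogamy relations limit the quantum correlations that one system can hold with several others [1]. For Einstein–Podolsky–Rosen steering [2], the basic example is that two parties cannot both steer one bosonic mode by Gaussian measurements [3–5]. A quantitative theory is built on the Gaussian steerability of Kogias, Lee, Ragy and Adesso [6]. For a state with covariance matrix (CM) $V_{AB}\ge i\Omega_{AB}$, where $\Omega$ is the symplectic form, it reads
$$\mathcal G(B\rangle A)=\sum_i\big[-\log\nu_i(V_{AB}/V_B)\big]_+ .$$
Here $V_{AB}/V_B$ is the Schur complement, the $\nu_i$ are symplectic eigenvalues, $[x]_+=\max\{x,0\}$, and logarithms are natural.

Let $A$ have $n$ modes and let $B=B_1\ldots B_k$. Monogamy with respect to the steered party is the inequality
$$\mathcal G_{\rm ind}:=\sum_{j=1}^k\mathcal G(B_j\rangle A)\ \le\ \mathcal G(B\rangle A)=:\mathcal G_{\rm col}.\tag{1}$$
Xiang, Kogias, Adesso and He proved it for single-mode parties [7]. Lami, Hirche, Adesso and Winter proved it whenever $n=1$ or the state is pure and Gaussian, and reported a numerical violation for $n=k=2$ [8, Theorem 5]. The size of the possible violations was left open. Monotonicity of $\mathcal G$ under partial traces [8] gives $\mathcal G_{\rm ind}\le k\,\mathcal G_{\rm col}$. Chakrabarty recently showed that at most $2n-1$ parties can steer $n$ modes by Gaussian measurements [9], which lowers this factor to $\min\{k,2n-1\}$. To our knowledge, no better general comparison of the two sides of (1) was available. In particular, these bounds allow the violation to diverge with the squeezing.

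Here we prove that every quantum CM satisfies
$$\mathcal G_{\rm ind}\le\mathcal G_{\rm col}+c\,n\qquad\text{and}\qquad\mathcal G_{\rm ind}\le\min\{k,n\}\,\mathcal G_{\rm col},$$
with $c=0.17550\ldots$, and we construct Gaussian states showing that neither constant can be lowered. Thus (1) fails by at most about a quarter of a bit per steered mode, whatever the energy and the number of parties. For two single-mode steering parties we find the exact supremum of the violation. It is smaller than the value reported in [8], whose example, as printed, is not a CM (Appendix C).

We begin with the matrix inequalities, then describe the states, and then combine the two.

### *Schur complements and a Hermitian pencil.*

Scalars stand for multiples of the identity, and $\lambda_i(M)$ is the $i$-th largest eigenvalue of $M$. We use Williamson's normal form [10], Sylvester's law of inertia, the Courant–Fischer principle, and the bound $\operatorname{Tr}MN\le\sum_i\lambda_i(M)\lambda_i(N)$ for Hermitian matrices [11].

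Fix a quantum CM $V=V_{AB}$. Let $\nu_1\le\dots\le\nu_n$ be the symplectic eigenvalues of $V/V_B$, and let $r$ be the number of them below $1$. Collect the symplectic eigenvalues below $1$ of all the matrices $V_{AB_j}/V_{B_j}$ in one list $\mu_1\le\dots\le\mu_m$. All upper bounds below are trivial if $m=0$, so we assume $m\ge1$. Set
$$\tau_i=\frac{1-\nu_i}{1+\nu_i},\qquad t_a=\frac{1-\mu_a}{1+\mu_a},\qquad f(t)=\log\frac{1+t}{1-t},$$
with the convention $\tau_i=-1$ for $i>n$. Then
$$\mathcal G_{\rm ind}=\sum_{a\le m}f(t_a),\qquad\mathcal G_{\rm col}=\sum_{i\le r}f(\tau_i).$$

Call a pair of Hermitian matrices $(Q,P)$ *admissible* if $Q\le1\le P$ and, for every $i\ge1$, the matrix $Q-\tau_iP$ has fewer than $i$ positive eigenvalues. Admissibility is preserved by compression to a subspace, and it implies $\lambda_i(P^{-1/2}QP^{-1/2})\le\tau_i$.

The first result places the individual spectra on the diagonal of such a pair. As in Reid's argument [3], the idea is to apply the uncertainty relation to the errors of the parties' best linear estimates.

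**Theorem 1 (Individual spectra are ratios of diagonal entries).** *There is an admissible pair of $m\times m$ matrices with $Q_{aa}=t_aP_{aa}$ for all $a$. Moreover, $B_j$ contributes at most $n_{B_j}$ of the $\mu_a$, where $n_{B_j}$ is its number of modes.*

*Proof.* Let $I_j$ be the set of indices contributed by $B_j$. Williamson's theorem gives vectors $u_a\in\mathbb C^{2n}$ with
$$u_a^\dagger\,i\Omega_A\,u_b=\delta_{ab},\qquad u_a^\dagger(V_{AB_j}/V_{B_j})u_b=\mu_a\delta_{ab}\qquad(a,b\in I_j).$$
Let $X_j$ be the block of $V$ with rows in $A$ and columns in $B_j$. For $a\in I_j$ put $v_a=u_a\oplus(-V_{B_j}^{-1}X_j^Tu_a)$, extended by zero on the other parties. Define
$$S_{ab}=v_a^\dagger Vv_b,\qquad\Gamma_{ab}=u_a^\dagger\,i\Omega_A\,u_b,\qquad D_{ab}=-v_a^\dagger(0\oplus i\Omega_B)v_b .$$
The matrix $D$ is block diagonal with respect to the sets $I_j$. The corresponding diagonal blocks of $\Gamma$ and $S$ are $1$ and $\operatorname{diag}(\mu_a)$. From $V\ge\pm i\Omega$ we obtain
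$$Q_0:=\Gamma-S\ \le\ D\ \le\ \Gamma+S=:P_0 .\tag{2}$$
Each block of $D$ is therefore at least $\operatorname{diag}(1-\mu_a)>0$. Since $-i\Omega_{B_j}$ has $n_{B_j}$ positive eigenvalues, $|I_j|\le n_{B_j}$.

Let $U$ have columns $u_a$. The inequality $V\ge(V/V_B)\oplus0$ gives
$$Q_0-\tau_iP_0\le U^\dagger\big[(1-\tau_i)\,i\Omega_A-(1+\tau_i)\,V/V_B\big]U .$$
The bracket is congruent to a diagonal matrix with entries $\pm(1-\tau_i)-(1+\tau_i)\nu_l$, $l\le n$. It has one positive eigenvalue for each $l\le n$ with $\tau_l>\tau_i$. Hence $Q_0-\tau_iP_0$ has fewer than $i$ positive eigenvalues.

Apply the Gram–Schmidt procedure to the standard basis $e_1,\dots,e_m$, with inner product $D$. In the new basis the forms $Q_0,P_0$ become an admissible pair $(Q,P)$. The $a$-th new vector is a combination of those $e_b$, $b\le a$, that lie in the same block as $a$. On their span $Q_0$ and $P_0$ are diagonal, with ratios $t_b\ge t_a$. So $Q_{aa}\ge t_aP_{aa}$. Lowering the diagonal of $Q$ gives equality and preserves admissibility. ∎

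For this pair we write $q_a=Q_{aa}$, $p_a=P_{aa}$ and $z_a=q_a/(q_a+p_a-1)$. These numbers satisfy
$$\frac1{q_a}+\frac1{z_a}=1+\frac1{t_a}=\frac2{1-\mu_a},\qquad q_a,z_a\in[t_a,1].\tag{3}$$

**Lemma 2 (Affine bounds).** *Let $(Q,P)$ be admissible, and let $\psi(q,p)$ be affine, nondecreasing in $q$ and nonincreasing in $p$. Then $\lambda_i(\psi(Q,P))$ is at most $\max\{\psi(\tau_i,1),\psi(1,1/\tau_i)\}$ if $\tau_i>0$, and at most $\psi(\tau_i,1)$ otherwise.*

*Proof.* We have $Q\le\tau_iP$ on a subspace of codimension less than $i$. For a unit vector in it, the expectations $q,p$ of $Q,P$ obey $p\ge1$ and $q\le\min\{1,\tau_ip\}$. Maximize $\psi$ over this region and apply the Courant–Fischer principle. ∎

Every Hermitian $M$ satisfies $\sum_a[M_{aa}]_+\le\sum_i[\lambda_i(M)]_+$. The choices $\psi=q-xp$ and $\psi=\alpha q-\beta(p-1)$, with $x,\alpha,\beta\ge0$, therefore give
$$\sum_aq_a[1-x/t_a]_+\le\sum_{i\le r}[1-x/\tau_i]_+,\tag{4}$$
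$$\sum_aq_a[\alpha+\beta-\beta/z_a]_+\le\sum_{i\le r}\max\{\alpha\tau_i,\ \alpha+\beta-\beta/\tau_i\}.\tag{5}$$

The optimal additive constant also requires an inequality that is nonlinear in the diagonal entries.

**Theorem 3 (A quadratic trace inequality).** *Let $J$ consist of the $[m-n]_+$ indices with the smallest $z_a$. Then*
$$\sum_aq_az_a+\frac35\sum_{a\in J}z_a(2-z_a)\le\sum_{i\le r}\tau_i .\tag{6}$$

*Proof.* See Appendix A. ∎

### *States that violate monogamy.*

Take $n$ two-mode squeezed vacua with local variance $w>1$. Send one half of the $i$-th pair through a quantum-limited attenuator or amplifier of gain $\eta_i>0$, and give these $n$ modes to $A$. Send the other halves through a discrete Fourier interferometer, and give one output to each of $B_1,\dots,B_n$. A related network, built from a harmonic tight frame, appears in [9]. The violations below come from combining attenuators with amplifiers.

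**Proposition 4 (Spectra of the network).** *The symplectic eigenvalues of $V/V_B$ are, up to ordering, $\nu_i=|1-\eta_i|+\eta_i/w$. Every $V_{AB_j}/V_{B_j}$ has a symplectic eigenvalue at most*
$$\bar\mu=\frac{\sum_i\nu_i/\eta_i}{\sum_i1/\eta_i}.\tag{7}$$

*Proof.* Before the interferometer, pair $i$ has diagonal blocks $d_i=\eta_iw+|1-\eta_i|$ and $w$. Its off-diagonal block is $\chi_i\operatorname{diag}(1,-1)$, with $\chi_i^2=\eta_i(w^2-1)$. The interferometer leaves $V/V_B$ unchanged, so $\nu_i=d_i-\chi_i^2/w$.

Each output combines the inputs with amplitudes of modulus $n^{-1/2}$, and their phases can be absorbed into phase rotations on $A$. Thus $V_{AB_j}/V_{B_j}$ is symplectically equivalent to $M\otimes1_2$, where $M=\operatorname{diag}(d_i)-\chi\chi^T/(nw)$. Its symplectic eigenvalues are the eigenvalues of $M$. The Rayleigh quotient of $M$ at the vector $(1/\chi_i)_i$ equals $\bar\mu$. ∎

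For $1\le r\le n$ and $0<\tau<1$, the *$(n,r,\tau)$ network* has $r$ gains equal to $2\tau/(1+\tau)$ and $n-r$ gains equal to $2$. For large $w$, exactly $r$ of the $\nu_i$ are below $1$. As $w\to\infty$,
$$\mathcal G_{\rm col}\to rf(\tau),\qquad\bar\mu\to\frac{1-t}{1+t},\qquad\text{where}\quad\frac1t=\frac1\tau+\frac nr-1 .\tag{8}$$
In this limit each of the $n$ parties has steerability at least $f(t)$.

### *Optimal monogamy relations.*

We first settle the multiplicative form of (1).

**Theorem 5 (The optimal factor).** *For every quantum CM,*
$$\mathcal G_{\rm ind}\le\mathcal G_{\rm col}+(n-1)[-\log\nu_1]_+\qquad\text{and}\qquad\mathcal G_{\rm ind}\le\min\{k,n\}\,\mathcal G_{\rm col}.$$
*The factor $\min\{k,n\}$ is optimal for all $k$ and $n$.*

*Proof.* Since $Q\le\tau_1P$, every $t_a$ is at most $\tau_1$. We claim that also
$$t_{n+b}\le\tau_{b+1}\qquad(1\le b\le m-n).\tag{9}$$
Suppose that $x=t_{n+b}>\tau_{b+1}$, and compress $Q,P$ to the first $n+b$ coordinates. Then $Q-xP$ has a nonnegative diagonal. It has at most $b$ positive eigenvalues, each below $1$. By Lemma 2 with $i=n+1$, it has $b$ eigenvalues below $-1$. Its trace is thus negative, a contradiction.

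Bounding the first $n$ terms of $\sum_af(t_a)$ by $f(\tau_1)$ and the others by (9) proves the first inequality. This implies the factor $n$. The factor $k$ follows from $\mathcal G(B_j\rangle A)\le\mathcal G_{\rm col}$ [8, Theorem 4].

For optimality, take the $(l,1,\tau)$ network with $l=\min\{k,n\}$, and pad it with vacuum modes. By (8), $f(t)/f(\tau)\to1$ as $\tau\to0$. ∎

Inequality (9) also forces $m\le n+r-1$. This recovers the bound $2n-1$ of [9] on the number of steering parties, and refines it when $r<n$.

To state the main result, let $\sigma=0.34248\ldots$ be the solution in $(0,\tfrac12)$ of
$$(1-\sigma^2)f(\sigma)=2(1-2\sigma).\tag{10}$$
It is unique because the left side increases on this interval and the right side decreases. Set
$$c=\log\frac1{1-2\sigma}-\frac{2(1-\sigma)}{1+\sigma}=0.17550\ldots$$

**Theorem 6 (The optimal additive constant).** *For every quantum CM, with any number of steering parties holding $n_B$ modes in total,*
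$$\sum_{j}\mathcal G(B_j\rangle A)\le\mathcal G(B_1\ldots B_k\rangle A)+c\,\min\{n,n_B\}.\tag{11}$$
*For every $n\ge2$, there is a Gaussian state with $n$ single-mode steering parties for which $\mathcal G_{\rm ind}-\mathcal G_{\rm col}\ge\max\{0.165\,n,\ cn-O(1/n)\}$. In particular, $c$ cannot be lowered.*

*Proof.* Inequality (11) is derived from (4)–(6) in Appendix B.

By (8), the limiting violation of the $(n,r,\tau)$ network is at least $n\,\delta(r/n,\tau)$, where
$$\delta(\rho,\tau)=f\Big(\frac1{1/\rho+1/\tau-1}\Big)-\rho f(\tau).$$
Put $\rho_*=\sigma^2/(1-2\sigma)=0.3723\ldots$ Substitution and (10) give
$$\delta(\rho_*,\sigma)=-\log(1-2\sigma)-(1+\rho_*)f(\sigma)=c .$$
By (11) and continuity, $\rho_*$ is an interior maximum of the smooth function $\delta(\cdot,\sigma)$ on $(0,1)$. Choosing $r$ as the integer nearest to $\rho_*n$ gives a violation $cn-O(1/n)$.

For the uniform bound, observe that
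$$2\,\delta\big(\tfrac12,\tfrac1{1+\sqrt3}\big)=\log(6\sqrt3-9)>0.330,\qquad3\,\delta\big(\tfrac13,\tfrac13\big)=\log\tfrac{27}{16}>0.523 .\tag{12}$$
Every $n\ge2$ is a sum of twos and threes, and violations add under direct sums. ∎

The same inequalities yield bounds in which the number of modes does not appear.

**Corollary 7 (Bounds independent of the system sizes).** *Every quantum CM satisfies*
$$\sum_a(1-\mu_a)^2\le\sum_{i\le r}\frac{1-\nu_i}{1+\nu_i}\qquad\text{and}\qquad\mathcal G_{\rm ind}\le\mathcal G_{\rm col}+2r .$$
*Neither the prefactor $1$ on the right of the first inequality nor the constant $2$ in the second can be lowered.*

*Proof.* By (3) and the arithmetic–geometric mean inequality, $q_az_a\ge(1-\mu_a)^2$. The first bound thus follows from (6). The $(n,r,r/n)$ networks with $r<n$ approach equality.

Since $q_a\ge t_a$, inequality (4) gives $\sum_a[t_a-x]_+\le\sum_{i\le r}[\tau_i-x]_+/\tau_i$. The representation $f(t)=2t+\int_0^1[t-x]_+f''(x)\,dx$ then yields $\mathcal G_{\rm ind}\le\sum_{i\le r}f(\tau_i)/\tau_i$. Now $f(\tau)\le2\tau/(1-\tau)$, so $f(\tau)/\tau\le f(\tau)+2$. For optimality, fix $r$ in (8), and let $n\to\infty$ and then $\tau\to0$. ∎

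### *Other functions of the symplectic spectrum.*

Since the violation per mode is small, one might try to remove it by changing the measure. Let $\phi:(0,\infty)\to[0,\infty)$ be nonincreasing and zero on $[1,\infty)$, and define $\mathcal G_\phi(B\rangle A)=\sum_i\phi(\nu_i(V_{AB}/V_B))$.

**Theorem 8 (No such measure is monogamous).** *If $\mathcal G_\phi$ satisfies (1) for all Gaussian states with $n=2$ and two single-mode steering parties, then $\phi=0$.*

*Proof.* Apply Proposition 4 with gains $1-x$ and $1+y$, where $0<x<y\le1$, and take $w$ large. Monogamy and the monotonicity of $\phi$ imply
$$2\phi(u)\le\phi(x)+\phi(y)\qquad\text{for all }u>\frac{x+y}{2+y-x}.$$
The choice $u=(x+y)/2$ shows that $\phi$ is midpoint convex on $(0,1)$. Being monotone, it is convex there.

At a point $v\in(0,1)$ of differentiability, take $x=v-\epsilon$, $y=v+\epsilon$ and $u=v(1-\epsilon/2)$. Letting $\epsilon\to0$ gives $\phi'(v)\ge0$. Hence $\phi$ equals a constant $\phi_0$ on $(0,1)$. Finally, $y=1$ and $u=(x+1)/2$ give $2\phi_0\le\phi_0$. ∎

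### *Conclusions.*

The monogamy inequality of [8] for a common steered party extends to all mixed multimode states, at the price of an additive term $cn$ or a factor $\min\{k,n\}$. One family of optical networks shows that both constants are optimal. Two finer questions remain. For a given $n\ge2$, Theorem 6 locates the supremum of the violation to within $6\%$, and to within $O(1/n)$, but not exactly. Also, the optimality of $c$ uses a growing number of parties, so a smaller constant may hold for a fixed number of multimode parties.

---

## Appendix: Remaining proofs and comments

### A. The quadratic trace inequality (Theorem 3)

Write $\{M,N\}=MN+NM$. We use the following standard fact twice. If $Y>0$ and $\{Y,H\}=M\ge0$, then $H=\int_0^\infty e^{-sY}Me^{-sY}ds\ge0$.

*Proof of Theorem 3.* Put $\gamma=3/5$ and $R=P-1\ge0$. For $0\le K\le1$ let $Z=1-\sqrt{1-K}$, so that $K=2Z-Z^2$. Define
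$$\Lambda(K)=\operatorname{Tr}KQ-\operatorname{Tr}Z^2R+\gamma\sum_{i>n}\lambda_i(K).$$
At $Z=\operatorname{diag}(z_a)$ this is the left side of (6). By continuity, it suffices to prove $\Lambda(K)\le\sum_{i\le r}\tau_i$ when $K$ maximizes $\Lambda$ over $0\le K\le1-\epsilon_0$, for arbitrary $0<\epsilon_0<1$.

The case $K=0$ is trivial. Otherwise, compress all matrices to the support of $K$. This preserves admissibility, the value of $\Lambda$, and maximality. We may therefore assume $0<Z<1$.

*Step 1: the first-order condition.* Let $Y=1-Z$, and let $H\ge0$ solve $\{Y,H\}=2R$. A variation of $K$ satisfies $dK=\{Y,dZ\}$, so $\operatorname{Tr}H\,dK=2\operatorname{Tr}R\,dZ$. Since $Z^2=2Z-K$,
$$d\operatorname{Tr}Z^2R=\operatorname{Tr}(H-R)\,dK=\tfrac12\operatorname{Tr}\{Z,H\}\,dK .$$
For a unit vector $v$ and small $\epsilon>0$, the matrix $K-\epsilon vv^\dagger$ is feasible. No eigenvalue increases under this change and the trace drops by $\epsilon$, so the last term of $\Lambda$ drops by at most $\gamma\epsilon$. Maximality therefore gives
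$$\tfrac12\{Z,H\}\le Q+\gamma\le1+\gamma .$$
Hence $\{Z,(1+\gamma)Z^{-1}-H\}\ge0$, and so $H\le(1+\gamma)Z^{-1}$. The matrix $X=Z^{1/2}HZ^{1/2}-1$ thus obeys $-1\le X\le\gamma$.

*Step 2: a bound on $P$.* Set
$$T=Z^{1/2}PZ^{1/2}=Z+\tfrac12\{Y,X+1\}=1+\tfrac12\{Y,X\}.$$
Expanding $(X+\gamma-2\gamma Y)^2\ge0$ and using $Y^2\le Y$, we find
$$\tfrac12\{Y,X\}\le\frac{(X+\gamma)^2}{4\gamma}\le\gamma .$$
Together with $P\ge1$, this gives $Z\le T\le8/5$.

*Step 3: a test matrix.* Let $L=2Z-ZPZ=K-ZRZ$. Because $ZRZ\ge0$ and $Q\le1$,
$$\operatorname{Tr}LQ\ge\operatorname{Tr}KQ-\operatorname{Tr}Z^2R .\tag{A1}$$
The matrix $P^{1/2}LP^{1/2}$ is similar to $T(2-T)$, so its eigenvalues $\xi_1\ge\xi_2\ge\dots$ lie in $(0,1]$. The $i$ largest eigenvalues of $T$ lie in $[\lambda_i(Z),8/5]$, and on that interval
$$x(2-x)\ge\min\{\lambda_i(K),16/25\}\ge\gamma\lambda_i(K).$$
Thus $\xi_i\ge\gamma\lambda_i(K)$. Admissibility and $\tau_i=-1$ for $i>n$ now give
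$$\operatorname{Tr}LQ\le\sum_i\xi_i\,\lambda_i(P^{-1/2}QP^{-1/2})\le\sum_i\xi_i\tau_i\le\sum_{i\le r}\tau_i-\gamma\sum_{i>n}\lambda_i(K).$$
Combining this with (A1) proves the claim. ∎

### B. The additive bound (Theorem 6)

We combine (4), (5) and (6), with weights chosen so that nothing is lost at the optimal network. Fix
$$\theta=1.79,\qquad\beta=\sigma^2\big(f'(\sigma)-\theta\big),\qquad\kappa=f(\sigma)-\theta\sigma+\beta/\sigma,\qquad\alpha=\kappa-\beta .$$
Numerically, $\sigma\approx0.342481$, $\beta\approx0.055803$, $\kappa\approx0.263698$ and $\alpha\approx0.207895$. In particular,
$$\theta+\alpha<2,\qquad\beta/\alpha<\sigma .\tag{B1}$$

Let $E(t)=f(t)-\theta t-\kappa+\beta/t$, so that $E(\sigma)=E'(\sigma)=0$. Since $\theta<2$, the power series of $f$ shows that $\tilde E(y)=E(1/y)$ is convex for $y>1$. Hence $E\ge0$. Define $F(t)=E(t)$ for $t\ge\sigma$ and $F(t)=0$ otherwise. Taylor's formula gives
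$$F(t)=\int_1^{1/\sigma}\Big[1-\frac1{yt}\Big]_+\,y\,\tilde E''(y)\,dy .$$
Integrating (4) with $x=1/y$ therefore yields
$$\sum_aq_aF(t_a)\le\sum_{i\le r}F(\tau_i).\tag{B2}$$

**Lemma 9.** *Let $q,z\in(0,1]$ and $t\in(0,1)$ satisfy $1/q+1/z=1+1/t$, and put*
$$\Psi=q\big(\theta z+[\kappa-\beta/z]_++F(t)\big).$$
*Then $f(t)\le\Psi+c$.*

*Proof.* **Case $t\le2/5$.** Put $s=1+1/t\ge7/2$, so that $f(t)=\log\frac s{s-2}$. For $\zeta>0$ and $0\le\epsilon\le1$, define
$$N=2\theta\zeta+\epsilon\kappa,\qquad h=\theta\zeta^2+\epsilon\beta .$$
Since $z\ge2\zeta-\zeta^2/z$, we have $\Psi\ge q(N-h/z)$. If $N/h=s$, this lower bound equals $h$, and then
$$f(t)-\Psi\le\Phi(\zeta,\epsilon):=\log\frac N{N-2h}-h .$$
Let $(\zeta,\epsilon)$ follow the polygonal path
$$(0,0)\to(\tfrac15,0)\to(\tfrac15,1)\to(\tfrac35,1),$$
with the initial point removed. Along it $N>2h$, and $N/h$ passes continuously from $+\infty$ to a value below $3.45$. Every $s\ge7/2$ occurs, so it suffices to prove $\Phi\le c$ on the path.

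On the first segment, $\Phi=-\log(1-\zeta)-\theta\zeta^2$. This increases because $2\theta\zeta(1-\zeta)<1$.

On the second segment,
$$\partial_\epsilon\Phi=\frac{2\theta\zeta(2\beta-\kappa\zeta)}{N(N-2h)}-\beta .$$
The numerator is constant and exceeds $0.042$. The denominator increases with $\epsilon$ and is below $0.711$ at $\epsilon=1$. The fraction thus exceeds $0.059>\beta$, so $\Phi$ increases here too.

On the third segment, $\partial_\zeta\Phi$ has the sign of
$$\Pi(\zeta)=2\zeta N-2h-\zeta N(N-2h).$$
This is a quartic with leading coefficient $4\theta^2>0$, and
$$\Pi(0)=-2\beta<0,\qquad\Pi(\tfrac14)>0.005,\qquad\Pi(\tfrac12)<-0.028 .$$
It has exactly one root in each of $(-\infty,0)$, $(0,\frac14)$, $(\frac14,\frac12)$ and $(\frac12,\infty)$. Among the positive roots, only the one in $(\frac14,\frac12)$ can be a local maximum of $\Phi$.

Equation (10) says that $f(\sigma)=(1-2\sigma)f'(\sigma)$. At $\zeta=\sigma$ it gives
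$$h=\sigma^2f'(\sigma),\qquad N=(1-\sigma)f'(\sigma)=\frac2{1+\sigma},\qquad N-2h=(1-2\sigma)(1+\sigma)f'(\sigma).$$
Hence $\Pi(\sigma)=0$ and $\Phi(\sigma,1)=c$ exactly. The endpoint values are $\Phi(\frac15,1)<0.174$ and $\Phi(\frac35,1)<0.169$, both below $c$. This settles the first case.

**Case $t\ge2/5$.** Now $F(t)=E(t)$. Dropping the positive part in $\Psi$ and using $1/t-1/z=(1-q)/q$ gives
$$f(t)-\Psi\le(1-q)\big(f(t)-\beta-\theta zt\big).\tag{B3}$$
Put $d=z-t\in[0,1-t]$, so that $1-q=d/(d+zt)$. If $d=0$, the right side of (B3) vanishes. If $d>0$, it is at most $c$ exactly when
$$f(t)\le\beta+c+ct+\theta t^2+t\,(\theta d+ct/d).\tag{B4}$$

Suppose that $t\le4/5$. Since $\theta d+ct/d\ge2\sqrt{\theta ct}$, it suffices to prove positivity of
$$\Xi(t)=0.23+0.175\,t+1.1\,t^{3/2}+1.79\,t^2-f(t).$$
The second derivative $\Xi''$ decreases, so $\Xi'$ is concave. As $\Xi'(\frac25)>0.26$, the derivative changes sign at most once on $[\frac25,\frac45]$, from positive to negative. The minimum of $\Xi$ is therefore at an endpoint, and $\Xi(\frac25)>0.017$, $\Xi(\frac45)>0.1$.

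Suppose that $t\ge4/5$. Then $\theta d+ct/d$ decreases on $0<d\le1/5$, so it suffices to check (B4) at $d=1-t$. There $z=1$ and $q=t$, and the right side of (B3) is at most
$$d\,\big(\log(2/d)-1.48\big)\le2e^{-2.48}<0.168<c .\qquad∎$$

*Proof of inequality (11).* Add $\theta$ times (6) to (5) and (B2). Each $\tau=\tau_i>0$ contributes
$$\theta\tau+\max\{\alpha\tau,\ \kappa-\beta/\tau\}+F(\tau)$$
to the right side. If $\tau\le\beta/\alpha$, then by (B1) this equals $(\theta+\alpha)\tau\le2\tau\le f(\tau)$. Otherwise it equals $f(\tau)-E(\tau)+F(\tau)\le f(\tau)$. Writing $\Psi_a$ for the value of $\Psi$ at $(q_a,z_a,t_a)$, we obtain
$$\sum_a\Psi_a+\sum_{a\in J}1.074\,z_a(2-z_a)\le\mathcal G_{\rm col}.\tag{B5}$$

Let $a\in J$, and recall that $z_a\ge t_a$. If $t_a\ge0.09$, its term in the second sum exceeds $0.18>c$. If $t_a\le0.09$, that term is at least $2.05\,t_a\ge2t_a/(1-t_a^2)\ge f(t_a)$. By Lemma 9 and $\Psi_a\ge0$, in both cases
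$$f(t_a)\le\Psi_a+1.074\,z_a(2-z_a).$$
For each of the $\min\{m,n\}$ indices outside $J$, Lemma 9 gives $f(t_a)\le\Psi_a+c$. Summing and using (B5) yields $\mathcal G_{\rm ind}\le\mathcal G_{\rm col}+c\min\{m,n\}$. Finally, $m\le n_B$ by Theorem 1. ∎

### C. Two single-mode steering parties

In the setting of the numerical example of [8], the violation can be determined exactly.

**Proposition 10.** *For two single-mode steering parties and any $n\ge2$, the supremum of $\mathcal G_{\rm ind}-\mathcal G_{\rm col}$ is $\log(6\sqrt3-9)=0.3309\ldots$*

*Proof.* The lower bound is (12), with vacuum modes added to $A$. For the upper bound we may assume that both parties steer. The matrices in (2) are then
$$\Gamma=\begin{pmatrix}1&g\\ \bar g&1\end{pmatrix},\qquad S=\begin{pmatrix}\mu_1&s\\ \bar s&\mu_2\end{pmatrix},$$
and $D$ is diagonal. Put $\mu=\sqrt{\mu_1\mu_2}<1$. Positivity of $S\pm(\Gamma-D)$ and the Cauchy–Schwarz inequality give $2|g|\le|s+g|+|s-g|\le2\mu$. Thus $\Gamma>0$, so the $v_a$ are independent and $S>0$.

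Let $0<x\le y$ be the eigenvalues of $\Gamma^{-1}S$. The inertia bound on $Q_0-\tau_iP_0$ in the proof of Theorem 1 gives $\nu_1\le x$ and $\nu_2\le y$. Hence
$$e^{\mathcal G_{\rm ind}-\mathcal G_{\rm col}}\le\min\{x,xy\}/\mu^2 .\tag{C1}$$
Replace $(\mu_1,\mu_2,g,s)$ by $(\mu,\mu,|g|,|s|)$. This preserves $xy$ and does not increase $x+y$, so it does not decrease the right side of (C1). The eigenvalues are now $(\mu\pm|s|)/(1\pm|g|)$. It follows that $x\le\mu<1$ and
$$2\mu\ge x+y-|g|(y-x)\ge x+y-\mu(y-x).$$
The right side of (C1) is therefore at most $x\min\{1,y\}(2+y-x)^2/(x+y)^2$.

For $y\ge1$ this expression decreases in $y$. For $y\le1$ it does not decrease under $(x,y)\mapsto(x/y,1)$. It remains to maximize $x(3-x)^2/(1+x)^2$ on $(0,1]$. The maximum is $6\sqrt3-9$, attained at $x=2\sqrt3-3$. ∎

*Remark.* The appendix of [8] reports a violation of $0.816863$ in this setting. That exceeds Proposition 10 whether it is read in nats or in bits. The $8\times8$ matrix printed there is not positive semidefinite: its quadratic form at $(0,17,4,0,14,12,0,0)$ equals $-0.3$.

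The assertion of [8] that (1) can fail is nevertheless correct, and moderate squeezing suffices. Take two two-mode squeezed vacua with local variance $3$. Apply $50\%$ loss to the $A$ half of the first and to the $B$ half of the second, and mix the two $B$ halves on a balanced beam splitter. Then $(\nu_1,\nu_2)=(2/3,1)$, while the symplectic eigenvalues of $V_{AB_j}/V_{B_j}$ are the eigenvalues $(17\pm\sqrt{89})/10$ of $\frac15\left(\begin{smallmatrix}6&4\\4&11\end{smallmatrix}\right)$. This gives $\mathcal G_{\rm ind}\approx0.558$ and $\mathcal G_{\rm col}\approx0.405$.

## References

[1] V. Coffman, J. Kundu and W. K. Wootters, Phys. Rev. A **61**, 052306 (2000).

[2] H. M. Wiseman, S. J. Jones and A. C. Doherty, Phys. Rev. Lett. **98**, 140402 (2007).

[3] M. D. Reid, Phys. Rev. A **88**, 062108 (2013).

[4] S.-W. Ji, M. S. Kim and H. Nha, J. Phys. A **48**, 135301 (2015).

[5] G. Adesso and R. Simon, J. Phys. A **49**, 34LT02 (2016).

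[6] I. Kogias, A. R. Lee, S. Ragy and G. Adesso, Phys. Rev. Lett. **114**, 060403 (2015).

[7] Y. Xiang, I. Kogias, G. Adesso and Q. He, Phys. Rev. A **95**, 010101(R) (2017), arXiv:1603.08173.

[8] L. Lami, C. Hirche, G. Adesso and A. Winter, *Schur complement inequalities for covariance matrices and monogamy of quantum correlations*, Phys. Rev. Lett. **117**, 220502 (2016), arXiv:1607.05285.

[9] S. Chakrabarty, *Exact monogamy of steering and remote Wigner negativity for multimode Gaussian nodes*, arXiv:2611.34874 (2026).

[10] J. Williamson, Am. J. Math. **58**, 141 (1936).

[11] R. Bhatia, *Matrix Analysis* (Springer, 1997).
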